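# When Momentum Accelerates Regularized Nonconvex Composition Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum methods for regularized nonconvex composition optimization have the same $\epsilon^{-2}$ guarantees as methods without momentum. For a general convex regularizer, deterministic methods cannot improve this rate even on quadratic objectives. We show that the barrier disappears for the $\ell_1$, group and nuclear norms, in every dimension. For $m$ Lipschitz components with Lipschitz first and second derivatives, our momentum method finds an $\epsilon$-stationary point with $\widetilde{\mathcal O}(m\epsilon^{-3/2}+m^{3/4}\epsilon^{-7/4})$ first-order samples and $\mathcal O(\epsilon^{-3/2})$ full singular value decompositions. It also has an accelerated linear rate under gradient dominance. For the $\ell_1$ norm and an inner sum of $n\le\epsilon^{-2}$ terms, $\widetilde{\mathcal O}(n^{3/4}\epsilon^{-3/2})$ samples suffice. Both exponents of $\epsilon$ are optimal for deterministic gradient methods. Finally, we classify the regularizers generated by a nonzero, even, convex, piecewise linear-quadratic function: dimension-free deterministic acceleration is possible if and only if that function has a unique minimizer.

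## 1 Introduction

Risk-averse portfolio selection, policy evaluation and sparse additive modeling lead to problems of the form
$$\min_{x\in\mathcal X}\ \Phi(x)=F(x)+r(x),\qquad F(x)=f(g(x)).\tag{P}$$
Here $\mathcal X$ is a Euclidean space of dimension $d$, the maps $g:\mathcal X\to\mathbb R^p$ and $f:\mathbb R^p\to\mathbb R$ are smooth, and $r$ is convex. Following Chen and Zhou [1], we consider
$$(\Sigma^2):\qquad f=\frac1N\sum_{j=1}^N f_j,\qquad g=\frac1n\sum_{i=1}^n g_i,$$
and write $(\Sigma^1)$ for the case $N=1$. We set $m=N+n$.

Stochastic methods for (P) were developed in [2]. With SPIDER/SARAH variance reduction [3, 4], they need $\mathcal O(m+\sqrt m\,\epsilon^{-2})$ samples [5, 6]. This is optimal under first-order smoothness [7].

Chen and Zhou [1] added a momentum scheme that uses one proximal mapping per iteration instead of two. Their motivation was the cost of regularizers such as the group and nuclear norms. Their algorithm, MVRC, is faster in experiments with $\ell_1$ regularization, but its proven complexity is the same as without momentum.

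A provable gain requires more smoothness. If $r=0$ and the Hessian is Lipschitz, momentum improves $\epsilon^{-2}$ to $\epsilon^{-7/4}$ [8–11]. With a general convex $r$, however, deterministic methods need $\Omega(\epsilon^{-2})$ gradients even when $F$ is quadratic [13]. This leaves three questions.

- The hard regularizer in [13] is chosen for the lower bound. *Does momentum reduce the sample complexity for the $\ell_1$, group and nuclear norms, independently of the dimension?*
- MVRC saves a factor of two in proximal mappings. *Can the order of their number be reduced?*
- Some regularizers obstruct acceleration. *Which property of $r$ decides this?*

We study these questions for the following family. Let $\mathcal X$ consist of the block-diagonal matrices with prescribed rectangular block shapes, with the Frobenius norm. Let
$$r(x)=\sum_i\psi(\sigma_i(x)),\tag{1}$$
where $\sigma_i(x)$ are the singular values and $\psi:\mathbb R\to[0,\infty]$ is closed, convex and even, with $\psi(0)=0$. For $\psi(t)=\lambda|t|$, scalar blocks give the $\ell_1$ norm, column blocks give the group norm, and a single block gives the nuclear norm. We call $\psi$

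- **sharp** if $\psi(t)\ge\lambda|t|$ for some $\lambda>0$ and all $t$, as for these norms and the elastic net;
- **curved** if $\psi(t)=at^2/2$ for $|t|\le\lambda/a$, with $a,\lambda>0$, as for the Huber penalty;
- **flat** if its zero set is $[-t_0,t_0]$ with $0<t_0<\infty$, and $\psi(t_0+t)\ge bt^2$ for $0\le t\le t_1$, with $b,t_1>0$, as for box constraints.

Every piecewise linear-quadratic $\psi\not\equiv0$ has one of these types.

### 1.1 Our Contributions

For sharp or curved $\psi$, we give a momentum method that uses $\widetilde{\mathcal O}(m\epsilon^{-3/2}+m^{3/4}\epsilon^{-7/4})$ samples and $\mathcal O(\epsilon^{-3/2})$ full singular value decompositions (SVDs). The guarantee is global and independent of $d$ and $p$. It assumes no rank bound, spectral gap or strict complementarity. To our knowledge, it is the first dimension-free bound below $\epsilon^{-2}$ for the gradient mapping with a group or nuclear norm.

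The result rests on an assumption already made in [1]: $f$ and $g$ are Lipschitz, so $\nabla F$ is bounded. Holding one singular value near a kink of the proximal mapping requires a gradient component of order $\lambda$. Near a stationary point, only boundedly many singular values can therefore be close to a kink. We show that the proximal mapping is then nearly linear outside a subspace of bounded dimension, which moves with the iterate.

For coordinatewise sharp regularizers we obtain the smaller exponent $3/2$. Thus a fixed $\ell_1$ penalty makes stationarity easier than in the unregularized problem. For every flat $\psi$ we prove an $\Omega(\epsilon^{-2})$ lower bound with Lipschitz $F$, which completes the classification.

**Table 1.** Complexity of reaching a gradient mapping of norm at most $\epsilon$. Logarithms and dimension-free constants are omitted. All rows except the first assume Lipschitz second derivatives. The lower bounds concern deterministic methods with full gradients.

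| Result | Regularizer | Samples | Full SVDs |
|---|---|---|---|
| MVRC [1] | convex | $m+\sqrt m\,\epsilon^{-2}$ | $\epsilon^{-2}$ |
| [9, 10], no composition | none | $m\epsilon^{-3/2}+m^{3/4}\epsilon^{-7/4}$ | – |
| Lazy Hessians [14] | convex | $m(d+\sqrt d\,\epsilon^{-3/2})$ | not counted |
| Lower bound [13] | worst-case convex | $\Omega(\epsilon^{-2})$ | – |
| **Theorem 1** | sharp or curved | $m\epsilon^{-3/2}+m^{3/4}\epsilon^{-7/4}$ | $\epsilon^{-3/2}$ |
| **Theorem 3**, $(\Sigma^1)$ | sharp, coordinatewise | $n\epsilon^{-1}+n^{3/4}\epsilon^{-3/2}$ | – |
| **Theorem 4** | each flat $\psi$ | $\Omega(\epsilon^{-2})$ | – |

### 1.2 Related works

**Acceleration with a regularizer:** For $r=0$, Zhou [12] proved that $\epsilon^{-7/4}$ is optimal for deterministic methods. With a regularizer, the closest upper bound is the dimension-dependent one of Doikov and Grapiglia [14]. Xie and Wright [16] obtain $\widetilde{\mathcal O}(\epsilon^{-7/4})$ for bound constraints under a different criterion, which allows partial derivatives as low as $-\epsilon^{3/4}$ near a bound. Newton-CG methods for $\ell_1$ problems are studied in [17]. The closest lower bound is [13]. Theorem 4(a) establishes the same barrier for each prescribed flat regularizer.

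**Techniques that we build on:** We use the forward-backward envelope [18, 19] and reuse Hessian information over several steps, as in [15]. Our linear solver returns either a solution or negative curvature, like capped conjugate gradients [20]. It accelerates shifted stochastic solves, as in [9, 21]. The matrix estimates use divided differences and the Davis–Kahan argument [22]. Low-rank structure is used to avoid full SVDs in convex problems in [23]. Section 4 combines coordinate screening [25], the first-order correction of [26], and the normalized step of [6, 1]. The lower bounds use resisting oracles [27, 28].

## 2 Momentum with SPIDER for Solving Regularized Problems $(\Sigma^1)$ and $(\Sigma^2)$

### 2.1 Algorithm Design

The constants $L,M,k$ are given in Section 2.2. Put $\gamma=1/(2L)$, $P=\operatorname{prox}_{\gamma r}$, and
$$w(x)=x-\gamma\nabla F(x),\qquad x^+=P(w(x)),\qquad \mathcal G(x)=(x-x^+)/\gamma .$$
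The map $P$ applies $\phi=\operatorname{prox}_{\gamma\psi}$ to the singular values [24]. For sharp $\psi$ let $\alpha=0$, and for curved $\psi$ let $\alpha=1/(1+\gamma a)$. In both cases
$$\phi(t)=\alpha t\quad\text{for }|t|\le\tau,\qquad \tau:=\gamma\lambda/(1-\alpha).\tag{2}$$

Let $S_t(w)\subseteq\mathcal X$ consist of the matrices whose column and row spaces lie in the left and right singular subspaces of $w$ for singular values above $t$. Each epoch of our algorithm has an anchor $\bar x$. We write $\bar w=w(\bar x)$ and $S=S_{\tau/2}(\bar w)$, and $\Pi_V$ denotes the orthogonal projection onto a subspace $V$.

Lemma 2 constructs a symmetric operator $D$, and functions $h_w$ that depend only on $\Pi_Sv$, such that
$$P(w+v)-P(w)\approx Dv+\nabla h_w(v)\qquad\text{near }\bar w .$$
Let $\bar H$ be the finite-difference approximation of $\nabla^2F(\bar x)$ from Lemma 3. It is accessed only through products with vectors. For a parameter $\mu\in(0,L]$ define
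$$\bar Q=I-\gamma\bar H,\qquad H=\gamma^{-1}(\bar Q-\bar QD\bar Q),$$
$$q_x(v)=\langle\bar Q\mathcal G(x),v\rangle+\tfrac12\langle v,(H+8\mu I)v\rangle-\gamma^{-1}h_{w(x)}(\bar Qv).\tag{3}$$

The last term depends only on the projection of $v$ onto the small subspace $K=\bar QS$. The model is therefore quadratic along $U=K^\perp$. Let $A=\Pi_UH\Pi_U$, acting on $U$. We call a nonzero $u\in U$ an *escape direction* if $\langle u,Au\rangle\le-2\mu\|u\|^2$.

Algorithm 1, Deflated Momentum with Variance Reduction (DMVR), eliminates the variables in $U$ by linear solves. It then handles the kinks in $K$ without drawing samples. Below, $C_0$ is a sufficiently large universal constant and
$$R=\frac{\mu}{C_0M},\qquad \ell=20L,\qquad \delta=\frac{\mu^2}{6\ell^2\sqrt k}.$$

> **Algorithm 1 (DMVR).** Start at $x=x_0$. Two rules apply throughout.
>
> - At each iterate compute $\mathcal G(x)$, and output $x$ if $\|\mathcal G(x)\|\le\epsilon$.
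> - If an escape direction $u$ is found, take $v=\pm Ru/(2\|u\|)$ with $\langle\bar Q\mathcal G(x),v\rangle\le0$. Move to $x+v$ and end the epoch.
>
> Each epoch proceeds as follows.
>
> 1. Set $\bar x=x$. If $\|\mathcal G(x)\|>LR$, move to $x^+$ and end the epoch.
> 2. For an orthonormal basis $d_1,d_2,\dots$ of $K$, compute $y_j=\mathrm{Solve}(-\Pi_UHd_j)$.
> 3. While $\|x-\bar x\|\le R/2$:
>    - Compute $y_0=\mathrm{Solve}(-\Pi_U\bar Q\mathcal G(x))$ and $Y=\operatorname{span}\{y_0,y_1,\dots\}$. Diagonalize $\Pi_YA\Pi_Y$ to look for an escape direction.
>    - For $z\in K$ let $v(z)=z+\arg\min_{y\in Y}q_x(z+y)$. Set $z_0=0$ and $z_{j+1}=z_j-\frac1{2\ell}\Pi_K\nabla q_x(v(z_j))$.
>    - Follow the polygonal path $0,v(z_0),v(z_1),\dots$. Stop at the first point $v$ that has norm $R/2$ (a *long step*) or is a vertex $v(z_j)$ with $\|\Pi_K\nabla q_x(v)\|\le\epsilon/8$ (a *regular step*).
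>    - Move to $x+v$. After a long step, end the epoch.

Momentum and variance reduction enter through the linear solver. Its parameters are
$$\kappa=\max\{\ell/\sqrt m,\,12\mu\},\qquad \theta_0=\frac{4\mu}{4\mu+\kappa},\qquad \varsigma=1-\sqrt{\theta_0},\qquad \delta'=\tfrac12\delta\theta_0\sqrt{\mu/\ell}.$$
Write $A_1=A+8\mu I$ and $A_2=A_1+\kappa I$.

> **Algorithm 2 ($\mathrm{Solve}(b)$).** Set $y_{-1}=y_0=0$. For $t=0,1,\dots$:
>
> 1. Compute $e_t=b-A_1y_t$. Return $y_t$ if $\|e_t\|\le\delta\|b\|$. Report $e_t$ if it is an escape direction.
> 2. Use the SPIDER routine of Lemma 5 to find $z_t$ with $\|A_2z_t-e_t\|\le\delta'\|b\|$, or to report an escape direction.
> 3. Set $y_{t+1}=y_t+z_t+\varsigma^2(y_t-y_{t-1})$.

### 2.2 Convergence Analysis in Nonconvex Optimization

We add one order of smoothness to the assumptions of [1].

**Assumption 1.** In operator norms:

1. Each $f_j$, $\nabla f_j$, $\nabla^2f_j$ is Lipschitz, with constants $l_f,L_f,M_f$ respectively.
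2. Each $g_i$, $g_i'$, $g_i''$ is Lipschitz, with constants $l_g,L_g,M_g$ respectively.
3. $\Phi(x_0)-\Phi^*\le\Delta<\infty$, where $\Phi^*=\inf\Phi$.

By the chain rule, $F$, $\nabla F$ and $\nabla^2F$ are Lipschitz with constants
$$G=l_fl_g,\qquad L=l_g^2L_f+l_fL_g,\qquad M_F=l_g^3M_f+3l_gL_fL_g+l_fM_g .$$
Define
$$M=M_F+L^2/\lambda,\qquad s=16(1+G/\lambda)^2 .$$
Let $k=s$ if all blocks are scalars or columns, and $k=s^2$ otherwise.

**Evaluation metric:** We seek $x$ with $\|\mathcal G(x)\|\le\epsilon$. A sample is one evaluation of some $g_i$, $g_i'$ or $\nabla f_j$, as in [1]. Arithmetic is exact. We also count full SVDs, one of which is needed for each proximal mapping. DMVR reuses the singular vectors that they provide.

**Theorem 1 (Acceleration).** *Let Assumption 1 hold, let $\psi$ be sharp or curved, and let $0<\epsilon\le L^2/(kM)$. With $\mu=\sqrt{kM\epsilon}$, DMVR outputs $x$ with $\|\mathcal G(x)\|\le\epsilon$ almost surely.*

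- *The expected number of samples is*
$$\mathcal O\Big(\big(m+m^{3/4}\sqrt{L/\mu}\big)\big(k+\mu\Delta\epsilon^{-2}\big)\log^2\tfrac{2kL}{\mu}\Big).$$
- *The number of full SVDs is $\mathcal O(1+\sqrt{kM}\,\Delta\epsilon^{-3/2})$. There are $\mathcal O(1+L\Delta\epsilon^{-2})$ further SVDs, each of size at most $s\times s$.*

*All hidden constants are universal.*

As $\epsilon\to0$, the leading sample term is $m^{3/4}L^{1/2}(kM)^{1/4}\Delta\,\epsilon^{-7/4}$, up to logarithms. Even for the nuclear norm, $k^{1/4}=\mathcal O(1+G/\lambda)$. For fixed problem constants and up to logarithms, the sample bound improves on MVRC when $m\ll1/\epsilon$. The SVD bound improves on it for every $m$.

## 3 Analysis of DMVR under the Gradient-dominant Condition

The linear rate in [1] requires $r=0$. We allow a regularizer and write $\partial\Phi=\nabla F+\partial r$.

**Assumption 2.** For some $\nu\ge1/L$ and all $x\in\operatorname{dom}r$,
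$$\Phi(x)-\Phi^*\le\tfrac\nu2\operatorname{dist}(0,\partial\Phi(x))^2 .$$

**Theorem 2 (Accelerated linear rate).** *Let Assumptions 1 and 2 hold, and let $\psi$ be sharp or curved. With $\mu=1/\nu$, DMVR outputs $x$ with $\|\mathcal G(x)\|\le\epsilon$ and $\Phi(x^+)-\Phi^*\le\frac32\nu\epsilon^2$. The expected number of samples is*
$$\mathcal O\Big(\big(m+m^{3/4}\sqrt{L\nu}\big)\log^2(2kL\nu)\Big[\log\big(2+\tfrac{L\Delta}{\epsilon^2}\big)+k\big(1+M^2\nu^3\Delta\big)\Big]\Big).$$

After a cost independent of $\epsilon$, the rate depends on $\sqrt{L\nu}$, up to logarithms. The rate in [1] is linear in $L\nu$. Under first-order smoothness alone, that linear dependence is necessary for $L\nu\ge\sqrt n$ [7].

## 4 Affine SPIDER for Solving $(\Sigma^1)$ with Coordinatewise Regularizers

### 4.1 Algorithm Design

Let $r(x)=\sum_a\psi(x_a)$ with $\psi$ sharp. Near an approximately stationary point, proximal steps stay in a coordinate subspace $\mathbb R^I$ with $|I|\le s$. On this subspace we apply SPIDER to affine models of the components.

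For $x\in\mathbb R^I$ let $\chi_i(x)=(g_i(x),\,g_i'(x)|_{\mathbb R^I})$. Let $\mathcal T_z\chi_i$ be the affine map that interpolates $\chi_i$ at $z$ and at $z+h\mathbf e_a$ for $a\in I$. We take
$$h=c\sqrt\epsilon,\qquad T=\min\{\lceil n^{1/4}\rceil,\lfloor\tau/(8h)\rfloor\},$$
where the constant $c>0$ is fixed in Appendix D.

> **Algorithm 3.** Start at $x=x_0$, with failure probability $\delta_0\in(0,1)$. For epochs $t=1,2,\dots$:
>
> 1. Compute $\mathcal G(x)$, and output $x$ if $\|\mathcal G(x)\|\le\epsilon$. If $\|\mathcal G(x)\|>\lambda/8$, move to $x^+$ and end the epoch.
> 2. Set $I=\{a:|w(x)_a|>\tau/2\}$. Move to $z_0=x^+$, and set $\mathcal A_0=\frac1n\sum_i\mathcal T_{z_0}\chi_i$.
> 3. For $j=0,\dots,T-1$:
>    - If $j\ge1$, set $z_j=x$, draw $b=\lceil T^3\log(4t^2/\delta_0)\rceil$ independent uniform indices $i$, and set $\mathcal A_j=\mathcal A_{j-1}+\frac1b\sum_i(\mathcal T_{z_j}\chi_i-\mathcal T_{z_{j-1}}\chi_i)$.
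>    - Repeat $\lfloor2h/(\gamma\epsilon)\rfloor$ times: let $(\tilde g,\tilde J)=\mathcal A_j(x)$ and $v=P(x-\gamma\tilde J^\top\nabla f(\tilde g))-x$. Output $x$ if $\|v\|\le\gamma\epsilon/2$. Otherwise move to $x+\gamma\epsilon v/(2\|v\|)$.

### 4.2 Convergence Analysis in Nonconvex Optimization

As in [1], the sample complexity of $(\Sigma^1)$ counts evaluations of $g_i$ and $g_i'$.

**Theorem 3 (Coordinatewise regularizers).** *Let Assumption 1 hold and let $\epsilon$ be sufficiently small. With probability at least $1-\delta_0$, Algorithm 3 outputs $x$ with $\|\mathcal G(x)\|\le\epsilon$ using*
$$\mathcal O\Big(\big(n\epsilon^{-1}+n^{3/4}\epsilon^{-3/2}\big)\log\tfrac1{\epsilon\delta_0}\Big)$$
*samples. The hidden constant and the threshold on $\epsilon$ depend only on $\lambda$ and the constants in Assumption 1.*

Up to the logarithm, this improves on $\sqrt n\,\epsilon^{-2}$ whenever $n\ll\epsilon^{-2}$. That is the whole range in which the finite-sum bound of [1] is better than its online bound $\epsilon^{-3}$.

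## 5 Lower Bounds and Classification of Regularizers

Let $\mathcal F(L,M_F,G,\Delta)$ be the class of problems, in any dimension, such that:

- $\nabla F$ is $L$-Lipschitz and $\nabla^2F$ is $M_F$-Lipschitz;
- $\Phi(x_0)-\Phi^*\le\Delta$;
- $\|\nabla F\|\le G$ on $\{\Phi\le\Phi(x_0)\}$.

For a nonnegative loss $F$, the last condition holds automatically with $G=\sqrt{2L\Phi(x_0)}$.

We consider deterministic methods that know $r$ and query $\nabla F$. The proofs of Theorems 1 and 3 give such methods for this class. They use $\widetilde{\mathcal O}(\epsilon^{-7/4})$ and $\mathcal O(\epsilon^{-3/2})$ queries, respectively.

**Theorem 4 (Lower bounds).** *As $\epsilon\to0$, every deterministic method that guarantees $\|\mathcal G(x)\|\le\epsilon$ needs the following number of queries in the worst case.*

*(a) $\Omega(\epsilon^{-2})$ for every flat $\psi$ and all positive $L,M_F,G,\Delta$. This holds already for scalar blocks and globally $G$-Lipschitz $F$.*

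*(b) $\Omega(\epsilon^{-7/4})$ for the group and nuclear norms with weight $\lambda$.*

*(c) $\Omega(\epsilon^{-3/2})$ for the $\ell_1$ norm with weight $\lambda$.*

*In (b) and (c), the class constants are suitable numbers depending only on $\lambda$. In (a) and (b), queries may also return values of $F$.*

**Corollary 1 (Classification).** *Let $\psi\not\equiv0$ in (1) be piecewise linear-quadratic, and fix positive $L,M_F,G,\Delta$. The deterministic query complexity over all dimensions and block shapes is $\widetilde{\mathcal O}(\epsilon^{-7/4})$ if $\psi$ has a unique minimizer, and $\Theta(\epsilon^{-2})$ otherwise.*

Indeed, such a $\psi$ is sharp or curved when its minimizer is unique, and flat otherwise. In the flat case, proximal gradient descent gives the matching upper bound. For example, a box constraint prevents acceleration, while adding any fixed $\ell_1$ or ridge penalty restores it.

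## 6 Conclusion

With Lipschitz second derivatives, momentum and variance reduction lower the order of both the sample complexity and the number of full proximal computations for group and nuclear norm regularization. In the piecewise linear-quadratic family, uniqueness of the minimizer of $\psi$ decides whether deterministic acceleration is possible. We have not determined the optimal dependence on $m$ or $G/\lambda$, nor the exact exponent for curved $\psi$. Randomized lower bounds and an experimental study are also left for future work.

# Supplemental Materials

## A Auxiliary Lemmas for Proving Theorem 1

Constants hidden in this section are universal and independent of $C_0$. We measure progress by the forward-backward envelope
$$\Psi(x)=\min_y\Big\{F(x)+\langle\nabla F(x),y-x\rangle+\tfrac1{2\gamma}\|y-x\|^2+r(y)\Big\}.$$
The minimum is attained at $x^+$. The first lemma collects standard facts [18].

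**Lemma 1.** *Let $Q(x)=I-\gamma\nabla^2F(x)$, so that $\frac12I\preceq Q(x)\preceq\frac32I$.*

*(a) $\nabla\Psi=Q\mathcal G$, and $\mathcal G$ is $5L$-Lipschitz.*

*(b) $\Psi\le\Phi$, and $\frac\gamma4\|\mathcal G(x)\|^2\le\Psi(x)-\Phi(x^+)\le\frac{3\gamma}4\|\mathcal G(x)\|^2$.*

*(c) $\operatorname{dist}(0,\partial\Phi(x^+))\le\frac32\|\mathcal G(x)\|$.*

*Proof.* We have $\Psi=F-\frac\gamma2\|\nabla F\|^2+r^\gamma\circ w$, where the Moreau envelope $r^\gamma$ has gradient $(I-P)/\gamma$. Differentiating gives the formula in (a). The Lipschitz bound holds because $P$ is nonexpansive and $w$ is $\frac32$-Lipschitz.

For (b), take $y=x$, and then use $L$-smoothness between $x$ and $x^+$. For (c), note that $\mathcal G(x)+\nabla F(x^+)-\nabla F(x)\in\partial\Phi(x^+)$. ∎

The next lemma is the main structural step. It requires neither a gap between singular values nor a bound on their size.

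**Lemma 2.** *Let $\bar w\in\mathcal X$ and $S=S_{\tau/2}(\bar w)$. There are a symmetric operator $D$ with $\|D\|\le2$ and functions $h_w$ with the following properties.*

- *The function $h_w(v)$ depends only on $\Pi_Sv$. It has a $1$-Lipschitz gradient, $h_w(0)=0$ and $\nabla h_w(0)=0$.*
- *Whenever $w$ and $w+v$ are within distance $\varrho$ of $\bar w$,*
$$\|P(w+v)-P(w)-Dv-\nabla h_w(v)\|=\mathcal O(\varrho/\tau)\,\|v\|.\tag{4}$$
- *Given the SVDs of $\bar w$ and $w$, the operator $D$ is explicit. Evaluating $\nabla h_w$ needs one SVD, of order equal to the number of singular values of $w$ above $\tau/4$.*

*Proof.* Rescale so that $\tau=1$. Put $\beta(t)=\phi(t)-\alpha t$. This function is odd and $1$-Lipschitz, and by (2) it vanishes on $[-1,1]$. The map $B=P-\alpha I$ is the gradient of a $C^1$ function $\mathcal B$.

For $w\in\mathcal X$ write $\widehat w=\left(\begin{smallmatrix}0&w\\w^\top&0\end{smallmatrix}\right)$. Then $\widehat{B(w)}=\beta(\widehat w)$. Let $\bar X=\widehat{\bar w}$, and let $\Lambda$ be its spectral projector for $[-\frac12,\frac12]$. By the definition of $S$,
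$$\widehat{\Pi_Sv}=(I-\Lambda)\widehat v(I-\Lambda),\qquad \|\Pi_{S^\perp}v\|\le\|\widehat v\Lambda\|_F.\tag{5}$$

We use two facts about symmetric matrices $X,Y$. For a Lipschitz function $\chi$, and for spectral projectors $\Lambda_X,\Lambda_Y$ belonging to sets at distance $a>0$,
$$\|\chi(Y)-\chi(X)\|_F\le\operatorname{Lip}(\chi)\|Y-X\|_F,\qquad \|\Lambda_Y\Lambda_X\|_F\le\|Y-X\|_F/a.\tag{6}$$
To see these, let $x,y$ be eigenvectors of $X,Y$ with eigenvalues $\xi,\eta$. Then $y^\top(\chi(Y)-\chi(X))x=(\chi(\eta)-\chi(\xi))\,y^\top x$. Compare with the case $\chi(t)=t$ and sum the squares over two eigenbases.

*Step 1: the linear part.* Define $D_0$ by its action on $\widehat v$ in an eigenbasis of $\bar X$. The entry belonging to eigenvalues $(\xi,\eta)$ is multiplied by
$$\frac{\beta(\xi)-\beta(\eta)}{\xi-\eta}\quad\text{if }\xi\ne\eta\text{ and }\min\{|\xi|,|\eta|\}\le\tfrac12,$$
and by zero otherwise.

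The multiplier is symmetric and unchanged when both signs are reversed. The spectral projectors of $\bar X$ respect the blocks. Hence $D_0$ is a symmetric operator on $\mathcal X$, with $\|D_0\|\le1$ and $\Pi_SD_0\Pi_S=0$. Set $D=\alpha I+D_0$.

*Step 2: the components outside $S$.* Let $\omega$ be the piecewise linear cutoff that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $[-\frac34,\frac34]$. For $j\ge0$ put $\beta_j(t)=\beta(t)/t^{j+1}$ and $\omega_j(t)=t^j\omega(t)$. Then
$$|\beta_j|\le1,\quad\operatorname{Lip}(\beta_j)\le j+2,\quad|\omega_j|\le(\tfrac34)^j,\quad\operatorname{Lip}(\omega_j)\le(2j+4)(\tfrac34)^j .$$

Take $w$ and $w+v$ within distance $4\varrho$ of $\bar w$. Let $X=\widehat w$ and $Y=\widehat{w+v}$. Since $\beta(X)\omega(X)=0$, telescoping gives
$$(\beta(Y)-\beta(X))\,\omega(X)=\sum_{j\ge0}\beta_j(Y)\,(Y-X)\,\omega_j(X).$$
Replace $X$ and $Y$ by $\bar X$ inside $\omega$, $\beta_j$ and $\omega_j$. By (6), the total error is $\mathcal O(\varrho)\|v\|$. Now multiply on the right by $\Lambda$ and use $\omega(\bar X)\Lambda=\Lambda$:
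$$(\beta(Y)-\beta(X))\Lambda=\sum_{j\ge0}\beta_j(\bar X)\,\widehat v\,\bar X^j\Lambda+\mathcal O(\varrho)\|v\|.$$
Summing the geometric series entrywise shows that the sum equals $\widehat{D_0v}\,\Lambda$. Put $e=B-D_0$. By (5), $\Pi_{S^\perp}e$ is $\mathcal O(\varrho)$-Lipschitz on the ball of radius $4\varrho$ about $\bar w$.

*Step 3: symmetry.* The map $e$ is the gradient of a function $E$. For $u\in S^\perp$, the function
$$w\mapsto E(w+u)-E(w)=\int_0^1\langle\Pi_{S^\perp}e(w+tu),u\rangle\,dt$$
is $\mathcal O(\varrho)\|u\|$-Lipschitz while $w$ and $w+u$ are inside that ball. Its gradient $e(w+u)-e(w)$ therefore has norm $\mathcal O(\varrho)\|u\|$.

Now take $w,v$ as in (4), and write $v=z+u$ with $z\in S$ and $u\in S^\perp$. The point $w+z$ is within $3\varrho$ of $\bar w$. Apply the last bound between $w+z$ and $w+v$, and Step 2 between $w$ and $w+z$. Since $\Pi_SD_0z=0$, we obtain
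$$B(w+v)-B(w)=D_0v+\Pi_S\big(B(w+z)-B(w)\big)+\mathcal O(\varrho)\|v\|.\tag{7}$$

*Step 4: compression.* Let $\Theta$ be the projection onto $S_{1/4}(w)$. Apply the second inequality in (6) to $I-\Lambda$ and the spectral projector of $\widehat w$ for $[-\frac14,\frac14]$. With the analogue of (5), this gives $\|z-\Theta z\|=\mathcal O(\varrho)\|z\|$. Define
$$h_w(v)=\mathcal B(w+\Theta\Pi_Sv)-\mathcal B(w)-\langle B(w),\Theta\Pi_Sv\rangle .$$

In the singular bases of $w$, adding $\Theta z$ changes only the leading square block. Hence $B(w+\Theta z)-B(w)$ lies in $S_{1/4}(w)$ and is obtained from an SVD of that block. It follows that
$$\nabla h_w(v)=\Pi_S\big(B(w+\Theta z)-B(w)\big).$$
Since $B$ is $1$-Lipschitz, so is $\nabla h_w$, and (7) implies (4). ∎

**Lemma 3.** *After $\mathcal O(m)$ samples at the anchor, the following operations are available.*

*(a) Full products. Using $\mathcal O(m)$ samples each, all requested products in an epoch can be answered consistently with one symmetric $\bar H$ satisfying $\|\bar H-\nabla^2F(\bar x)\|\le MR$.*

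*(b) Sampled products. For $u\in U$, using $\mathcal O(1)$ samples, one can compute a vector $a(u)\in U$ with $\|a(u)-\widetilde Au\|\le\mu\|u\|/250$. Here $\widetilde A$ is a freshly drawn random operator with $\|\widetilde A\|\le\ell$ and $\|\mathbb E\widetilde A-A\|\le\mu/250$.*

*Proof.* (a) Orthonormalize the requested directions as they arrive, obtaining $v_1,v_2,\dots$. Let
$$a_j=\frac{\nabla F(\bar x+t_jv_j)-\nabla F(\bar x)}{t_j},\qquad t_j=\frac R{2j}.$$
Then $\|a_j-\nabla^2F(\bar x)v_j\|\le Mt_j$.

Complete the $v_j$ to an orthonormal basis. Let $\bar H$ be the symmetric matrix with entries $\langle v_i,a_j\rangle$ for $i\ge j$ whenever $a_j$ is defined, and with the entries of $\nabla^2F(\bar x)$ elsewhere. The product
$$\bar Hv_j=a_j+\sum_{i<j}\big(\langle v_j,a_i\rangle-\langle v_i,a_j\rangle\big)v_i$$
is known as soon as $a_j$ is. Moreover, $\|\bar H-\nabla^2F(\bar x)\|_F^2\le2\sum_jM^2t_j^2\le(MR)^2$.

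(b) Store $y=g(\bar x)$, $J=g'(\bar x)$ and $\nabla f(y)$. For uniform indices $i,j$, consider the map
$$x\mapsto J^\top\nabla f_j\big(y+J(x-\bar x)\big)+g_i'(x)^\top\nabla f(y).$$
Its derivative is $M_F$-Lipschitz. At $\bar x$, the derivative is an operator $H_1$ with $\|H_1\|\le L$ and $\mathbb EH_1=\nabla^2F(\bar x)$. A difference quotient gives $H_1u$ with error at most $MR\|u\|$.

Let $H_2$ be an independent copy, put $Q_i=I-\gamma H_i$, and take
$$\widetilde A=\gamma^{-1}\Pi_U(Q_1-Q_1DQ_2)\Pi_U .$$
Its norm is at most $12L$. Both errors in the statement are $\mathcal O(MR)=\mathcal O(\mu/C_0)$, which suffices for large $C_0$. ∎

The matrix $\bar H$ depends on the entire epoch. All statements about it below are pathwise. The martingale argument uses only $\widetilde A-\mathbb E\widetilde A$.

**Lemma 4.** *Suppose $\Psi(\bar x)\le\Phi(x_0)$, $\|\mathcal G(\bar x)\|\le LR$ and $\|x-\bar x\|\le R/2$.*

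*(a) $\|\mathcal G(x)\|\le4LR$. At most $s$ singular values of $w(x)$ exceed $\tau/4$, and $\dim K\le k$.*

*(b) $\frac13I\preceq\bar Q\preceq2I$, $\|H\|\le\ell$, and $\nabla q_x$ is $2\ell$-Lipschitz.*

*(c) If $\|\mathcal G(x)\|/(500L)\le\|v\|\le R/2$, then*
$$\Psi(x+v)\le\Psi(x)+q_x(v)-\tfrac72\mu\|v\|^2,\qquad\|\nabla\Psi(x+v)\|\le\|\nabla q_x(v)\|+9\mu\|v\|.\tag{8}$$

*Proof.* Note that $LR\le\lambda/C_0$ and $\gamma MR\le1/C_0$.

(a) The first claim follows from Lemma 1(a). By Lemma 1(b), $\Phi(\bar x^+)\le\Phi(x_0)$, so $\|\nabla F(\bar x^+)\|\le G$. Since $\|x-\bar x^+\|\le R$,
$$\|w(x)-P(w(x))\|=\gamma\|\mathcal G(x)-\nabla F(x)\|\le\gamma(G+5LR)\le\gamma(G+\lambda).$$
The square of the left side is $\sum_i(\sigma_i-\phi(\sigma_i))^2$, where $\sigma_i=\sigma_i(w(x))$. The function $t-\phi(t)$ is nondecreasing and equals $\gamma\lambda/4$ at $\tau/4$. This gives the count $s$.

If $s_1,s_2,\dots$ are the numbers of singular values above $\tau/2$ in the blocks of $\bar w$, then $\dim K\le\dim S=\sum_js_j^2\le k$.

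(b) This follows from $\|\bar Q-Q(\bar x)\|\le\gamma MR$, $\|D\|\le2$, $\operatorname{Lip}(\nabla h_w)\le1$ and $\mu\le L$.

(c) For $t\in[0,1]$,
$$w(x+tv)-w(x)=t\bar Qv+\mathcal O(\gamma MR)\|v\|,$$
and both points are within $2R$ of $\bar w$. Since $1/\tau\le4\gamma M$, Lemma 2 and (3) give
$$\bar Q\mathcal G(x+tv)=\nabla q_x(tv)-8\mu tv+\mathcal O(MR)\|v\| .$$
Also $\|Q(x+tv)-\bar Q\|\le2\gamma MR$ and $\|\mathcal G(x+tv)\|\le505L\|v\|$. By Lemma 1(a), for large $C_0$,
$$\|\nabla\Psi(x+tv)-\nabla q_x(tv)+8\mu tv\|\le\tfrac\mu2\|v\| .$$
Integrating along the segment gives the first inequality in (8). Taking $t=1$ gives the second. ∎

**Lemma 5 (SPIDER routine).** *Given $e\in U$ and $\varepsilon\in(0,1)$, one can find either an escape direction or $z$ with $\|A_2z-e\|\le\varepsilon\|e\|$. The expected number of samples is $\mathcal O(m\log(2/\varepsilon))$.*

*Proof.* It suffices to halve a nonzero residual at expected cost $\mathcal O(m)$, and then repeat on the new residual. Let
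$$E(z)=\tfrac12\langle z,A_2z\rangle-\langle e,z\rangle,\qquad\eta=10^{-5}\kappa/\ell^2 .$$
Starting from $z_0=0$ and $p_0=-e$, run
$$z_{j+1}=z_j-\eta p_j,\qquad p_{j+1}=p_j-\eta\big(a(p_j)+(8\mu+\kappa)p_j\big).$$
Stop at the first index $T$ for which
$$\|p_T\|\le\|e\|/4\qquad\text{or}\qquad\eta\sum_{j<T}\|p_j\|^2\ge2\|e\|^2/\kappa .$$

Then $T\le1+32/(\eta\kappa)=\mathcal O(m)$. Since $\|p_{j+1}\|\le2\|p_j\|$ and $\eta\kappa\le1$,
$$\eta\sum_{j<T}\|p_j\|^2\le10\|e\|^2/\kappa,\qquad\text{and hence}\qquad\eta\sum_{j<T}\|p_j\|\le40\|e\|/\kappa .$$

The error $p_j-\nabla E(z_j)$ is the sum of a drift and a martingale with increments $-\eta(\widetilde A-\mathbb E\widetilde A)p_j$. By Lemma 3(b), the drift has norm at most
$$\frac{2\mu}{250}\cdot\frac{40\|e\|}\kappa\le\frac{\|e\|}{32}.$$
The stopped martingale has second moment at most $10\eta\ell^2\|e\|^2/\kappa=10^{-4}\|e\|^2$. By Doob's inequality, with probability at least $1/2$,
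$$\max_{j\le T}\|p_j-\nabla E(z_j)\|\le\|e\|/16 .$$

Assume this event. If the first stopping test holds, then $\|A_2z_T-e\|\le\|e\|/2$.

Otherwise the second test holds. For $j<T$ the error is at most $\|p_j\|/4$. Since $\|A_2\|\le3\ell$, step $j$ lowers $E$ by at least $\eta\|p_j\|^2/2$. Thus $E(z_T)\le-\|e\|^2/\kappa$. Any $z$ that is not an escape direction satisfies $\langle z,A_2z\rangle\ge\kappa\|z\|^2$, and hence $E(z)\ge-\|e\|^2/(2\kappa)$. So $z_T$ is an escape direction.

Both outcomes can be checked with one full product with $A$. If neither occurs, we repeat the trial. ∎

**Lemma 6 (Momentum).** *Algorithm 2 finds either an escape direction or $y$ with $\|A_1y-b\|\le\delta\|b\|$. The expected number of samples is*
$$\mathcal O\big((m+m^{3/4}\sqrt{L/\mu})\log^2(2kL/\mu)\big).$$

*Proof.* Let $\Lambda$ be the spectral projector of $A$ for $[-4\mu,\infty)$, and put $\zeta_t=A_2z_t-e_t$. Consider an eigenvector of $A_1$ with eigenvalue $a\ge4\mu$, and let $\theta=a/(a+\kappa)\in[\theta_0,1]$. Along this eigenvector,
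$$e_{t+1}=(1+\varsigma^2-\theta)e_t-\varsigma^2e_{t-1}-\theta\zeta_t,\qquad e_{-1}=e_0=b .$$

Since $\theta\ge(1-\varsigma)^2$, we can write $1+\varsigma^2-\theta=2\varsigma\cos\vartheta$. The fundamental solution is $u_t=\varsigma^{t-1}\sin(t\vartheta)/\sin\vartheta$, interpreted by continuity at $\vartheta=0$. It satisfies $|u_t|\le t\varsigma^{t-1}$, and
$$e_t=(u_{t+1}-\varsigma^2u_t)b-\theta\sum_{i<t}u_{t-i}\zeta_i .$$
Using $\sum_tt\varsigma^{t-1}=1/\theta_0$, we obtain
$$\|\Lambda e_t\|\le\big((2t+1)\varsigma^t+\delta'/\theta_0\big)\|b\| .$$

If $e_t$ is not an escape direction, then
$$-2\mu\|e_t\|^2\le\langle e_t,Ae_t\rangle\le\ell\|\Lambda e_t\|^2-4\mu\big(\|e_t\|^2-\|\Lambda e_t\|^2\big).$$
Therefore
$$\|e_t\|\le\sqrt{\ell/\mu}\,\|\Lambda e_t\|\le\big(\sqrt{\ell/\mu}\,(2t+1)\varsigma^t+\delta/2\big)\|b\| .$$

The loop thus ends within $\mathcal O(\theta_0^{-1/2}\log(2kL/\mu))$ rounds. The same inequality bounds $\|e_t\|/(\delta'\|b\|)$ by a fixed polynomial in $kL/\mu$. By Lemma 5, each round costs $\mathcal O(m\log(2kL/\mu))$ samples in expectation. Finally, $m\theta_0^{-1/2}=\mathcal O(m+m^{3/4}\sqrt{L/\mu})$. ∎

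## B Proof of Theorem 1

We show inductively that every move lowers $\Psi$, so that Lemma 4 applies throughout steps 2 and 3 of Algorithm 1. Until the final count, $\mu\in(0,L]$ is arbitrary. Write $q=q_x$.

**The polygonal path.** If $Y$ contains no escape direction, then $H+8\mu I\succeq6\mu I$ as a quadratic form on $Y$. The nonquadratic term of $q$ is constant along $Y$. Hence $v(z)$ is well defined and affine in $z$, and $q\le0$ on the segment $[0,v(0)]$.

For $p=\Pi_K\nabla q(v(z))$ and $0\le t\le1/(2\ell)$,
$$q(v(z-tp))\le q(v(z)-tp)\le q(v(z))-\tfrac t2\|p\|^2 .$$
Thus $q\le0$ along the whole path, and each completed edge after the first lowers $q$ by at least $\epsilon^2/(256\ell)$. The path is finite because $q$ is bounded on the ball of radius $R/2$.

**Regular steps.** Write $v=z+y$ with $z\in K$ and $y\in Y$. Set
$$\tilde y=y_0+\sum_{j\ge1}\langle z,d_j\rangle y_j,\qquad e=\Pi_U\nabla q(z+\tilde y).$$
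The gradient of the nonquadratic term lies in $K$. The accuracy of the linear solves therefore gives
$$\|e\|\le\delta\big(\|\nabla q(0)\|+\ell\sqrt k\,\|v\|\big).$$

Since $y$ minimizes $q(z+\cdot)$ over $Y$, strong convexity gives $\|y-\tilde y\|\le\|e\|/(6\mu)$. Hence $\|\Pi_U\nabla q(v)\|\le(\ell/\mu)\|e\|$. Using $\|\nabla q(0)\|\le\|\nabla q(v)\|+2\ell\|v\|$, we get
$$\|\nabla q(v)\|\le\frac\epsilon8+\frac{\ell\delta}\mu\big(\|\nabla q(v)\|+3\ell\sqrt k\,\|v\|\big).$$
By the choice of $\delta$, this implies $\|\nabla q(v)\|\le\epsilon/4+\mu\|v\|$.

Next,
$$\tfrac13\|\mathcal G(x)\|\le\|\nabla q(0)\|\le\epsilon/4+41L\|v\| .$$
Since $\|\mathcal G(x)\|>\epsilon$, it follows that $\|\mathcal G(x)\|\le500L\|v\|$. So (8) applies, and with Lemma 1(a) it gives $\|\mathcal G(x+v)\|\le\epsilon/2+20\mu\|v\|$. We conclude that
$$\Psi(x)-\Psi(x+v)\ge3\mu\|v\|^2,\tag{9}$$
and, unless the algorithm stops at $x+v$,
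$$\|v\|\ge\frac{\|\mathcal G(x+v)\|}{40\mu}>\frac\epsilon{40\mu}.\tag{10}$$

**Other moves.** Each of the remaining moves lowers $\Psi$ by at least $\mu R^2/8$.

- The proximal step lowers it by at least $\frac\gamma4L^2R^2=LR^2/8$, by Lemma 1(b).
- A long step has $\|v\|=R/2$ and $q(v)\le0$. By Lemma 4(a), inequality (8) applies.
- An escape step has $\|v\|=R/2$ and $q(v)\le3\mu\|v\|^2$. Again (8) applies.

**Counting.** The total decrease of $\Psi$ is at most $\Delta$. By (9) and (10), there are $\mathcal O(1+\mu\Delta\epsilon^{-2})$ regular steps.

Consider an epoch other than the last. Either it contains one of the other moves, or its regular steps have total length greater than $R/2$. In the second case, (9) and (10) show that it lowers $\Psi$ by $\Omega(\epsilon R)$. With $\mu=\sqrt{kM\epsilon}$,
$$\mu R^2=\frac{k\epsilon R}{C_0},\qquad\epsilon R=\frac{k\epsilon^2}{C_0\mu}.$$
There are therefore $\mathcal O(1+\mu\Delta/(k\epsilon^2))$ epochs, and $\mathcal O(k+\mu\Delta\epsilon^{-2})$ calls of Solve.

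Outside Solve, each iterate costs $\mathcal O(m)$ samples and each epoch costs $\mathcal O(km)$. Lemma 6 now gives the sample bound.

Each iterate needs one full SVD, that of $w(x)$. Each vertex of a polygonal path needs one evaluation of $\nabla h_{w(x)}$. By Lemmas 2 and 4(a), this is an SVD of order at most $s$. By (8), the decrease of $q$ along each path is also a decrease of $\Psi$. So there are $\mathcal O(1+L\Delta\epsilon^{-2})$ vertices in total. ∎

For the class $\mathcal F$ of Section 5, take $m=1$ and $H_1=H_2=\nabla^2F(\bar x)$ in Lemma 3(b), using differences of $\nabla F$. The martingale in Lemma 5 then vanishes, and the algorithm is deterministic. The bound $G$ was used only on the sublevel set.

## C Proof of Theorem 2

Write $\mathcal E(x)=\Psi(x)-\Phi^*$. Assumption 2, Lemma 1(b, c) and $\nu\ge1/L$ give
$$\tfrac\gamma4\|\mathcal G(x)\|^2\le\mathcal E(x)\le\big(\tfrac98\nu+\tfrac{3\gamma}4\big)\|\mathcal G(x)\|^2\le\tfrac32\nu\|\mathcal G(x)\|^2 .$$
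Since $\Phi(x^+)\le\Psi(x)$, this proves the accuracy claim.

For a nonfinal regular step, (9) and (10) with $\mu=1/\nu$ give
$$\mathcal E(x)-\mathcal E(x+v)\ge\mathcal E(x+v)/800 .$$
Before termination we have $\mathcal E>\gamma\epsilon^2/4$. Hence there are $\mathcal O(\log(2+L\Delta/\epsilon^2))$ regular steps.

By (9), a regular step from $x$ has length at most $\sqrt{\nu\mathcal E(x)}$. These bounds decrease geometrically, so the regular steps have total length $\mathcal O(\sqrt{\nu\Delta})$. They can end at most
$$\mathcal O(\sqrt{\nu\Delta}/R)=\mathcal O(\sqrt{M^2\nu^3\Delta})$$
epochs. The other moves occur at most $8\Delta/(\mu R^2)=\mathcal O(M^2\nu^3\Delta)$ times.

Thus there are $\mathcal O(1+M^2\nu^3\Delta)$ epochs. Solve is called once per regular step and at most $k+1$ further times per epoch. Lemma 6 completes the proof. ∎

## D Proof of Theorem 3

In this section, hidden constants may depend on $\lambda$ and the constants in Assumption 1. Take $\epsilon$ small enough that $\epsilon\le\lambda/4$ and $\gamma\epsilon/2\le h\le\tau/8$.

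**The coordinate subspace.** Let $\bar x$ be the starting point of an epoch that reaches step 2. We have
$$\|w(\bar x)-P(w(\bar x))\|\le\gamma(G+\lambda/8),$$
so $|I|\le s$, as in Lemma 4(a). Also $z_0\in\mathbb R^I$ and $\|z_0-\bar x\|\le\tau/8$.

Every later iterate $x$ of the epoch lies in $\mathbb R^I$, within distance $Th\le\tau/8$ of $z_0$. Thus $\|w(x)-w(\bar x)\|<\tau/2$, and (2) gives $x^+\in\mathbb R^I$. Therefore $\mathcal G(x)$ equals the gradient mapping of the problem restricted to $\mathbb R^I$.

**The estimation error.** Use the Frobenius norm on the Jacobian part of $\chi_i$. Then $\chi_i'$ is $(L_g+\sqrt s\,M_g)$-Lipschitz. For $\|z'-z\|\le h$, Taylor's formula shows that:

- $\mathcal T_z\chi_i(z')-\chi_i(z')=\mathcal O(h^2)$;
- the affine map $\mathcal T_{z'}\chi_i-\mathcal T_z\chi_i$ has value $\mathcal O(h^2)$ at $z$ and slope $\mathcal O(h)$.

Give affine maps the Hilbert norm
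$$\|\mathcal A\|_\circ^2=\|\mathcal A(z_0)\|^2+(Th)^2\|\mathcal A'\|_F^2 .$$
Let $\chi=\frac1n\sum_i\chi_i$. Revealing one sampled index at a time, the errors $\mathcal A_j-\mathcal T_{z_j}\chi$ are values of a martingale. It has at most $Tb$ increments, each of norm $\mathcal O(Th^2/b)$.

Pinelis's inequality [29] states that a Hilbert-space martingale starting at zero, with $n'$ increments bounded by $a$, reaches norm $u$ with probability at most $2\exp(-u^2/(2n'a^2))$. By the choice of $b$, except with probability $\delta_0/(2t^2)$, all errors in epoch $t$ have $\|\cdot\|_\circ$-norm $\mathcal O(h^2)$. These failure probabilities sum to less than $\delta_0$.

Outside the failure events, $\mathcal A_j(x)=\chi(x)+\mathcal O(h^2)$ wherever $\mathcal A_j$ is used. The gradient estimate on $\mathbb R^I$ then has error at most
$$l_f\big\|\tilde J-g'(x)|_{\mathbb R^I}\big\|+l_gL_f\|\tilde g-g(x)\|=\mathcal O(h^2).$$
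The constant here does not depend on $c$. Choose $c$ so that this error is at most $\epsilon/8$. An output in step 3 then satisfies $\|\mathcal G(x)\|\le\epsilon/2+\epsilon/8$.

**Descent.** Consider a step $\theta v$ with $\theta\|v\|=\gamma\epsilon/2<\|v\|$. Convexity of $r$, optimality of the proximal point, and smoothness give
$$\Phi(x+\theta v)-\Phi(x)\le\theta\|v\|\Big(-\frac{\|v\|}\gamma+\frac\epsilon8+\frac L2\theta\|v\|\Big)\le-\frac\epsilon4\,\theta\|v\| .$$
A completed epoch thus lowers $\Phi$ by at least $Th\epsilon/8$. An epoch that ends in step 1 lowers it by at least $\gamma\lambda^2/256\ge Th\epsilon/8$.

The number of epochs is at most
$$1+\frac{8\Delta}{Th\epsilon}=\mathcal O\big(\epsilon^{-1}+n^{-1/4}\epsilon^{-3/2}\big).$$
Epoch $t$ costs $\mathcal O(n+Tb)=\mathcal O(n\log(4t^2/\delta_0))$ samples. Summing over the epochs proves the theorem. ∎

For the class $\mathcal F$, take $T=1$ and interpolate the coordinates of $\nabla F$ in $I$ directly. No sampling occurs, and the bound is $\mathcal O(\epsilon^{-3/2})$.

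## E Proof of Theorem 4

We count the output of a method as its last query.

### E.1 Flat regularizers

**Construction.** We choose, in order:

1. universal constants $\kappa$ (large) and $\delta$ (small);
2. a small $\rho_0>0$ depending on $\psi$;
3. a small $\theta\in(0,b/\kappa]$ depending also on the class constants.

Let $T$ be the largest integer such that $\rho=\rho_0/\sqrt T$ satisfies
$$\tfrac32\epsilon\le\theta\rho\delta,\qquad\gamma\epsilon\le\rho/2 .$$
Then $T=\Theta(\epsilon^{-2})$. Let $d'\ge T+T^3/\delta^2$, and parametrize $\mathbb R^{2d'}$ by
$$x=\big(t_0\mathbf 1-\rho y,\ \ t_0\mathbf 1+\rho(z-\mathbf 1)\big),\qquad y,z\in\mathbb R^{d'} .$$
The starting point $x_0$ has $y=z=0$, and it minimizes $r$. Near $x_0$, the regularizer penalizes $y_a<0$ and $z_a>1$.

Let $\omega$ be a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $\zeta\in\mathbb R^T$, with the convention $\zeta_0=1$, define
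$$c(\zeta)=-2\,\omega\Big(\frac{\|\zeta\|^2}{16T}\Big)\sum_{j=1}^T\zeta_{j-1}\zeta_j .$$
Its derivative of order $i$ is $\mathcal O(T^{1-i/2})$ for $0\le i\le3$. Fix a universal $C_1$ with $2\|\nabla c\|\le C_1\sqrt T$.

Let $\Gamma$ be a smooth convex function that equals $t^2/2$ on $[0,C_1+2]$ and is affine for large $t$. For a matrix $V=[u_1,\dots,u_T]$ with $\|V\|\le2$, set
$$F(x)=\theta\rho^2\Big[T\,\Gamma\big(\varrho/\sqrt T\big)+c(V^\top y)\Big],\qquad\varrho^2=\|y\|^2+\kappa\|y-z\|^2 .$$
The derivative of $F$ of order $i=1,2,3$ is $\mathcal O(\theta\rho_0^{2-i})$ everywhere. Also $\Phi(x_0)-\Phi^*=\mathcal O(\theta\rho_0^2)$. For small $\theta$, the problem lies in the prescribed class and $F$ is globally $G$-Lipschitz.

**The resisting oracle.** The regularizer is not rotation invariant, so the hidden directions must stay close to coordinate vectors.

At query $t\le T$, let $\Pi_t$ be the projection onto the span of the $y$-parts of the first $t$ queries. Since $\operatorname{tr}\Pi_t\le T$, some unused coordinate $a_t$ satisfies $\|\Pi_t\mathbf e_{a_t}\|^2\le T/(d'-T)$. Put $u_t=(I-\Pi_t)\mathbf e_{a_t}$. With $E=[\mathbf e_{a_1},\dots,\mathbf e_{a_T}]$, we get
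$$\|V-E\|\le\delta/\sqrt T.\tag{11}$$

At query $t$, we have $\langle u_j,y\rangle=0$ for all $j\ge t$. The value and gradient there depend only on $u_1,\dots,u_t$, so the answers are consistent. If the method makes at most $T$ queries, we pad the list to length $T$. Its output $x$ then has $\langle u_T,y\rangle=0$.

**Stationarity conditions.** Suppose $\|\mathcal G(x)\|\le\epsilon$. From now on, $(y,z)$ denotes the coordinates of $x^+$. Since $\|x^+-x\|\le\rho/2$,
$$\langle u_T,y\rangle\le\tfrac12.\tag{12}$$

By Lemma 1(c), some $\xi\in\partial r(x^+)$ satisfies $\|\nabla F(x^+)+\xi\|\le\theta\rho\delta$. Since $x_0$ minimizes $r$, we have $\langle\xi,x^+-x_0\rangle\ge0$. Taking the inner product with $x^+-x_0$ and using $\|(y,z)\|\le3\varrho$ gives
$$\sqrt T\,\Gamma'(\varrho/\sqrt T)\,\varrho\le(C_1\sqrt T+3\delta)\,\varrho .$$
Hence $\varrho\le(C_1+1)\sqrt T$, and $\Gamma$ is in its quadratic range. For small $\rho_0$, every coordinate of $x^+$ is within $\min\{t_0,t_1\}$ of $t_0$.

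Write $\xi=\theta\rho\,(p,p')$. By convexity, subgradients of $\psi$ at $t_0+t$ are at least $bt$ for $0\le t\le t_1$. Therefore
$$p_a\ge\kappa(-y_a)_+,\qquad p_a'\ge\kappa(z_a-1)_+ .$$
Moreover, $p_a=0$ if $y_a>0$, and $p_a'=0$ if $z_a<1$.

Put $\pi=-V\nabla c(V^\top y)$. The stationarity conditions read
$$y+\kappa(y-z)-\pi-p=e,\qquad p'-\kappa(y-z)=e',\qquad\|e\|,\|e'\|\le\delta .$$
Adding them gives $y+p'-p=\tilde\pi$, where $\tilde\pi=\pi+e+e'$. For each coordinate there are three cases.

- If $p_a'>0$, then $1-|e_a'|\le y_a\le1+2p_a'/\kappa+|e_a'|$. So $p_a=0$ and $\tilde\pi_a\ge\max\{1-|e_a'|,\,p_a'\}$.
- If $p_a>0$, then $p_a'=0$, $\tilde\pi_a<0$ and $|y_a|\le p_a/\kappa\le|\tilde\pi_a|/\kappa$.
- If $p_a=p_a'=0$, then $y_a=\tilde\pi_a\in[0,1+|e_a'|]$.

Let $\operatorname{clip}$ denote the projection onto $[0,1]$. In all three cases,
$$|y_a-\operatorname{clip}(\pi_a)|\le2|\pi_a|/\kappa+4(|e_a|+|e_a'|).\tag{13}$$

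**Propagation along the chain.** Since $\|\pi\|\le C_1\sqrt T$, inequality (13) gives $\|E^\top y\|\le2\sqrt T$. By (11), $\|V^\top y-E^\top y\|=\mathcal O(\delta)$. The cutoff therefore equals $1$ near $V^\top y$.

Put $\zeta_j=y_{a_j}$, $\zeta_0=1$ and $\zeta_{T+1}=0$. Using (11) again, we have $\pi_{a_j}=2(\zeta_{j-1}+\zeta_{j+1})+\mathcal O(\delta)$. Then (13) yields, for $1\le j\le T$,
$$\big|\zeta_j-\operatorname{clip}(2\zeta_{j-1}+2\zeta_{j+1})\big|\le\frac8\kappa\max_i|\zeta_i|+\mathcal O(\delta).$$

For large $\kappa$ and small $\delta$, this forces $\max_i|\zeta_i|\le2$, and the right side is then at most $0.1$. In particular, $\zeta_j\ge-0.1$ for all $j$.

If $\zeta_{j-1}\ge0.9$, the argument of $\operatorname{clip}$ is at least $1.6$, so $\zeta_j\ge0.9$. Induction gives $\zeta_T\ge0.9$, and hence $\langle u_T,y\rangle\ge0.8$. This contradicts (12). ∎

### E.2 Group and nuclear norms

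We use the following result of Zhou [12]. For small $\epsilon$, every deterministic first-order method needs $\Omega(\epsilon^{-7/4})$ queries to find a point with $\|\nabla F_0\|\le\epsilon$. The bound is over functions $F_0$ of any dimension with $1$-Lipschitz gradient, $1$-Lipschitz Hessian and $F_0(0)-\inf F_0\le1$.

Take a single column block $x=(t,y)$, so that both regularizers equal $\lambda\|x\|$. Let $\omega$ be smooth on $[0,\infty)$ and constant near $0$, with $0\le\omega'\le1$ and $\omega(u)=u$ for $u\ge1$. Put
$$F(t,y)=F_0(y)+\tfrac12(t-\lambda-3)^2-\lambda\,\omega(\|x\|),\qquad x_0=(\lambda+3,0).$$

The term $\lambda(\|x\|-\omega(\|x\|))$ in $\Phi$ is $\lambda$-Lipschitz, is bounded by $\lambda$ in absolute value, and vanishes for $\|x\|\ge1$. On the sublevel set, both $F_0-\inf F_0$ and $|t|$ are bounded in terms of $\lambda$. Hence so is $\|\nabla F\|$. All class constants therefore depend only on $\lambda$.

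Suppose $\|\mathcal G(x)\|\le\epsilon\le2/3$, and write $x^+=(t^+,y^+)$. Lemma 1(c) forces $t^+\ge2$, and then $\|\nabla F_0(y^+)\|\le\frac32\epsilon$. Each query to $F$ costs one query to $F_0$, and $x^+$ is determined by the query at $x$. The bound follows. ∎

### E.3 The $\ell_1$ norm

We adapt the one-dimensional argument of [28]. Start at $x_0=0$, and answer each of $T=\lfloor\epsilon^{-3/2}\rfloor$ queries with $F'=-\lambda-2\epsilon$. At each queried point, $x^+\ge x+2\gamma\epsilon$, so $|\mathcal G(x)|\ge2\epsilon$.

To realize these answers, divide a circle of length $1/\epsilon$ into $2T$ cells of width $h=1/(2T\epsilon)\ge\sqrt\epsilon/2$. Choose $T$ cells whose interiors contain no query, modulo $1/\epsilon$. Let $\beta\ge0$ be a smooth bump supported in $(0,1)$ with integral $1$.

On each chosen cell $[a,a+h]$, set
$$F_0'(x)=-2\epsilon+4\epsilon\,\beta\big((x-a)/h\big),$$
and set $F_0'=-2\epsilon$ elsewhere. The integral of $F_0'$ over a period is zero, so $F_0$ is periodic. Since $F_0'\ge-2\epsilon$, we have $F_0(0)-\inf F_0\le2$. The first three derivatives of $F_0$ are bounded by a universal constant, because $\epsilon/h^2\le4$.

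The function $F(x)=F_0(x)-\lambda x$ agrees with all the answers. It satisfies $\Phi\ge F_0$ and $\Phi(0)=F_0(0)$, so the class constants depend only on $\lambda$. Thus $T$ queries do not suffice. ∎
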